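# Two Model Fits Remove the Cost of Data Splitting in Conformal Prediction Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Split conformal prediction divides the sample between fitting a model and calibrating it. Existing ways of avoiding this loss refit the model at every candidate outcome, weaken the coverage guarantee, become conservative, or restrict the learner. We show that the loss can be removed with two fits. Under a known covariate shift, the proposed prediction set has exactly the nominal coverage for every learner, distribution, and sample size. If the weights are bounded and the learner converges, at any rate and to any limit with a continuous score distribution, the model can be trained on all but a vanishing fraction of the data. It is then calibrated as accurately, to first order, as if a second sample of full size were available. Two is the smallest possible number: among exact procedures that fit a black-box learner once, data splitting is asymptotically minimax. For learners that do not converge, we give a version of cross-validation with exact coverage and bound its distance from the ordinary cross-validated set. The methods apply to the prediction of potential outcomes, and the two-fit method is doubly robust when the propensity score is estimated.

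**KEYWORDS:** Causal inference; Conformal inference; Covariate shift; Cross-validation; Data splitting

## 1. Introduction

Conformal inference converts the output of an arbitrary learning algorithm into a prediction set with a finite-sample guarantee (Vovk, Gammerman, and Shafer 2005). Weighting extends the guarantee to covariate shift (Tibshirani et al. 2019) and to counterfactual outcomes (Lei and Candès 2021). In applications, the guarantee is nearly always obtained by splitting the data.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be iid from $P$. The test point $Z_{n+1}$ is drawn independently from $Q$, where $dQ=w(x)\,dP$ and $w>0$. The target coverage is $\tau=1-a\in(0,1)$. If $m$ observations are reserved for calibration, the model is trained on $n-m$, and the coverage given the data has variance of order $1/m$. Improving either part harms the other. The natural benchmark is an oracle that trains on $n$ observations and calibrates on $n$ new ones.

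Qin, Liu, Li, and Huang (2024) found that splitting can produce long and unstable intervals under covariate shift. They calibrated a parametric working model on the data used to fit it, and proved asymptotic validity. Their work raises the question of whether the finite-sample guarantee, or the freedom to use any learner, must be given up in order to use the whole sample twice.

This article shows that neither must be given up. The main idea is to run split conformal prediction on a small holdout set at a *random* level. The level has mean exactly $\tau$, which preserves coverage, and it is designed to cancel the sampling error of the holdout set. We obtain three results.

1. **Two fits suffice.** The level is supplied by a pilot model fitted to a small subsample. Coverage is exact for every learner. For a convergent learner, the oracle's calibration risk is attained, constant included, with $m=o(n)$ (Section 2.2).
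2. **Cross-validation can be made exact.** No stability assumption is needed, and the miscoverage bound has no factor of two (Section 2.3).
3. **One fit does not suffice.** Every valid procedure that uses $K$ fits, and whose final fit omits at most $m$ observations, has worst-case risk at least of order $1/(Km)$. For $K=1$, this holds even for learners that ignore their data (Section 2.4).

Section 3 treats causal inference and estimated weights. As with other weighted conformal methods, exactness requires $w$ to be known up to a constant. The risk bounds also assume that $w$ is bounded. All proofs are in the supplementary materials.

## 2. Conformal Prediction Methods

### 2.1. A Brief Review of Existing Methods

Full conformal prediction is exact and uses all the data, but it refits the learner for every test covariate and candidate outcome. Split conformal prediction (Papadopoulos et al. 2002; Lei et al. 2018) needs one fit and incurs the loss described above. Pournaderi (2026) studies the limit theory and efficiency of its weighted version.

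Cross-conformal prediction (Vovk 2015), the jackknife+ and CV+ (Barber et al. 2021), and their weighted and refined versions (Prinster, Liu, and Saria 2022; Gasparin and Ramdas 2025) guarantee coverage of about $1-2a$. The jackknife-minmax guarantees $1-a$ by enlarging the set. Nominal coverage of cross-validation is known asymptotically under stability (Amann, Leeb, and Steinberger 2023). Without stability, full conformal prediction and the jackknife+ can have poor coverage given the data (Bian and Barber 2023). Methods that fit once to the whole sample rely on known stability bounds (Ndiaye 2022) or on differential privacy (Cho and Awan 2026).

Correcting a small sample by a correlated quantity measured on a large one is an old idea. It underlies quantile estimation with auxiliary information (Kuk and Mak 1989), multilevel Monte Carlo (Giles 2008), and prediction-powered inference (Angelopoulos et al. 2023). Bashari et al. (2025) match conformal ranks to an external synthetic sample and obtain coverage bounds. Here the large sample is the final model's own training set, and coverage remains exact.

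### 2.2. Conditional Prediction With Two Fits

A *learner* maps a dataset and a random seed to a score function $s(x,y)$. Examples are $|y-\widehat\mu(x)|$ and the fitted conditional distribution function used by Qin et al. (2024). Every observation, including the test point, carries an independent uniform tag that breaks ties. With this convention, the target rank
$$U_s(z)=Q\{s(Z)\le s(z)\}$$
is uniform under $Q$. The ideal set for the score $s$ is $C_s=\{z:U_s(z)\le\tau\}$.

Let $d(C,C')$ be the probability that exactly one of $C$ and $C'$ contains $Z_{n+1}$, given the training data and the fitted scores. The *calibration risk* of $\widehat C$ is $E\{d(\widehat C,C_s)^2\}$. It bounds the mean squared error of the coverage given the data, and equals that error when $\widehat C$ is a lower level set of $s$. We write $\|\cdot\|$ for the $L_2$ norm of a random variable.

Put $w_i=w(X_i)$ and $W_S=\sum_{i\in S}w_i$. Fix a holdout set $H$ of size $m$, and let $G=H\cup\{n+1\}$. For a score $s$ fitted without $G$, the weighted rank of the test point is
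$$R=\frac{\sum_{i\in H}w_iI\{s(Z_i)<s(Z_{n+1})\}+\zeta w_{n+1}}{W_G},\tag{1}$$
where $\zeta$ is an independent uniform variable on $(0,1)$. Split conformal prediction accepts when $R\le\tau$.

The rank $R$ remains uniform given the observations outside $G$ and the unordered observations in $G$. We may therefore replace $\tau$ by any function $\Lambda\in[0,1]$ of this information with $E\Lambda=\tau$. Algorithm 1 takes $\Lambda$ to be the weighted fraction of $G$ covered by a pilot prediction set.

**Algorithm 1: Two-fit conformal prediction set**

*Input:* A fixed partition $\{1,\dots,n\}=A\cup B\cup H$, with $|H|=m$ and $|B\cup H|=n_1$.

1. Fit a pilot score $s_0$ on $A$ and the final score $s$ on $A\cup B$.
2. For a candidate $z=(x,y)$, set $Z_{n+1}=z$. For $i\in B\cup G$, let $p_i$ be the truncation to $[0,1]$ of
$$\frac1{w_i}\Big[\tau W_{B\cup G}-\sum_{j\in B\cup G}w_jI\{s_0(Z_j)<s_0(Z_i)\}\Big].$$
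3. Compute $\Lambda=\sum_{i\in G}w_ip_i/W_G$ and the rank (1).

*Result:* $\widehat C=\{z:R\le\Lambda\}$.

No model is refitted in Steps 2 and 3. A convenient variant, $\widehat C^+$, sets $s_0(Z_{n+1})=-\infty$. For each $x$, it is a lower level set of $s(x,\cdot)$.

Without covariate shift, and when $k=\tau(n_1+1)$ is an integer, $\widehat C^+$ has a simple description. Count the number $h$ of holdout points among the $k-1$ smallest pilot scores in $B\cup H$. Then use the $(h+1)$th smallest final score in $H$ as the threshold, taking it to be infinite if $h=m$.

**Theorem 1.** For all $P$, all learners, and all sample sizes,
$$\Pr(Z_{n+1}\in\widehat C)=\tau,\qquad \tau\le\Pr(Z_{n+1}\in\widehat C^+)\le\tau+E(w_{n+1}/W_G).$$

The sets $\widehat C$ are nested in $\tau$. Taking the difference of the sets at levels $1-a/2$ and $a/2$ therefore gives an exact equal-tailed set.

The source of the gain is easy to describe. If $H$ happens to contain too many large scores, it does so under both models. The pilot detects the excess by comparison with $B$ and lowers the level accordingly. Only observations on which the two models disagree contribute noise at the scale $m^{-1/2}$. To state this precisely, we impose the following condition.

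**(W)** $w(x)\le\bar w<\infty$ for all $x$.

Throughout, $m\ge2$, $\lambda=(\log m)/m$, and $c$ denotes a constant depending only on $a$ and $\bar w$. Define
$$\delta=E\,d(C_s,C_{s_0}),\qquad V_0=E\int w^2\{I(z\in C_{s_0})-\tau\}^2dP.$$

**Theorem 2.** Under Condition (W), for all $P$ and all learners,
$$\Big|\,\|d(\widehat C,C_s)\|-\sqrt{V_0/n_1}\,\Big|\le c\Big\{\sqrt{\delta/m}+\lambda^{1/2}n_1^{-1/4}+\lambda\Big\}.$$
The same bound holds for $\widehat C^+$.

Taking $B=\emptyset$ and $s=s_0$ recovers split conformal prediction, whose risk is therefore $V_0/m+o(1/m)$. When $w\equiv1$, the leading term in the proof of Theorem 2 has mean square
$$\frac{a(1-a)}{n_1}+\delta\Big(\frac1m-\frac1{n_1}\Big).\tag{2}$$
Thus, to this order, Algorithm 1 improves on splitting with the same final model exactly when $\delta<a(1-a)$.

The next condition makes $\delta$ vanish. It requires no convergence rate, correct model, or control of in-sample residuals.

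**(A)** Let $s^{(N)}$ be the score fitted to $N$ observations, and let $Z\sim Q$ be independent of it. Then $s^{(N)}(Z)\to s_\infty(Z)$ in probability, for a fixed function $s_\infty$ such that $s_\infty(Z)$ has a continuous distribution.

Write $V=\int w^2\{I(z\in C_{s_\infty})-\tau\}^2dP$. By Theorem 2, the oracle that calibrates $s^{(n)}$ on $n$ new observations has risk $\{V+o(1)\}/n$.

**Corollary 1.** Assume Conditions (A) and (W), use the same learner for both fits, and let $|A|\to\infty$ with $|A|=o(n)$. Then $\delta\to0$. If $n\delta/m\to0$ and $m/(\sqrt n\log n)\to\infty$, then
$$n\,E\{d(\widehat C,C_s)^2\}\to V.$$
These requirements hold for $m=\lfloor\epsilon n\rfloor$ with any fixed $\epsilon\in(0,1)$. They also hold for some sequence $m=o(n)$.

### 2.3. Resampling-Based Prediction With Exact Coverage

Condition (A) can fail, for example for nearest-neighbor rules with a fixed number of neighbors. Cross-validation may still estimate the score distribution well in such cases. We now make its coverage exact.

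Reserve $H$ as before. From the other observations, form folds $B_1,\dots,B_K$ of size $m+1$, and call the remainder $A$. Fit $s_j$ to $(A,B_{j+1},\dots,B_{j+K-1})$, with indices taken modulo $K$ and with iid seeds. The final score is $s=s_1$, which omits $2m+1$ observations.

Let $F_j$ be the weighted empirical distribution function of $s_j$ on $B_j$, and let $\widehat t$ be the $\tau$-quantile of $K^{-1}\sum_jF_j$. The ordinary cross-validated set for $s_1$ and its coverage error are
$$C_{\rm cv}=\{z:s_1(z)\le\widehat t\,\},\qquad e_{\rm cv}=Q(C_{\rm cv})-\tau.$$
Since each fold is used to train the other folds' scores, $e_{\rm cv}$ need not have mean zero.

Algorithm 2 links $G$ to the folds through two comparisons, first of $G$ with $B_1$ and then of $B_1$ with all the folds. Each comparison has mean zero by its own symmetry. Let $\chi$ denote truncation to $[-\kappa,\kappa]$, where $\kappa=\min(a,1-a)/3$.

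**Algorithm 2: Cross-validated prediction set with exact coverage**

1. Compute $s_1,\dots,s_K$, the threshold $\widehat t$, and
$$\Gamma_1=\chi\{F_1(\widehat t)-\tau\}-\frac1K\sum_{j=1}^K\chi\{F_j(\widehat t)-\tau\}.$$
2. For a candidate $Z_{n+1}=z$, let $F_G$ be the weighted empirical distribution function of $s_1$ on $G$. Let $t'$ be the $\tau$-quantile of $(F_G+F_1)/2$, and compute
$$\Gamma_2=\min(1,W_{B_1}/W_G)\,\chi\{F_G(t')-F_1(t')\}.$$

*Result:* $\widehat C=\{z:R\le\tau+\Gamma_1+\Gamma_2\}$.

**Theorem 3.** For all $P$, all learners, and all $K$ and $m$, Algorithm 2 satisfies $\Pr(Z_{n+1}\in\widehat C)=\tau$. Under Condition (W),
$$\|d(\widehat C,C_{\rm cv})\|\le c\Big\{(\lambda\|e_{\rm cv}\|)^{1/2}+\lambda^{3/4}+\Pr(|e_{\rm cv}|>\kappa/2)^{1/2}\Big\}.$$

Suppose, for instance, that cross-validation is root-$n$ accurate in the sense that $E(e_{\rm cv}^4)=O(n^{-2})$. If $m/(n^{2/3}\log n)\to\infty$, the right-hand side is $o(n^{-1/2})$. Exact coverage then has no first-order cost.

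### 2.4. The Number of Fits Required

A lower bound without covariate shift also applies to the general problem, so we take $w\equiv1$ in this section.

A *$(K,m)$-procedure* calls the learner at most $K$ times, with a fresh seed each time, and has no other access to it. Each input is a list of training observations, possibly with repetitions, and may depend on the data and on earlier outputs. Each call returns an entire score function. The procedure then designates one returned score $s$ whose input omitted at most $m$ observations, and reports an arbitrary, possibly randomized, set $\widehat C$.

The procedure is *valid* if its coverage is at least $\tau$ for every $P$ and every learner. It is *exact* if equality always holds. Covariates and outcomes are real-valued.

**Theorem 4.** Let $m\to\infty$ with $m<n$ and $\log K=o(m)$. Every sequence of valid $(K,m)$-procedures satisfies
$$\sup E\{d(\widehat C,C_s)^2\}\ge\{e^{-1}-o(1)\}\frac{a(1-a)}{Km},$$
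where the supremum is over distributions and learners. For exact procedures, $e^{-1}$ can be replaced by $1$. When $K=1$, the supremum can be restricted to learners that return a fixed score regardless of the data.

Split conformal prediction attains the bound for exact procedures with $K=1$. If $m=o(n)$, every valid one-fit procedure therefore has worst-case risk of larger order than $1/n$, even over fixed-score learners. Those learners have $\delta=0$, so Algorithm 1 attains the oracle risk uniformly over them whenever $|A|=o(n)$ and $m/(\sqrt n\log n)\to\infty$.

Theorem 4 also shows that an assumption such as (A) cannot be dropped. Over all learners, risk of order $1/n$ requires at least of order $n/m$ fits.

## 3. Causal Inference With Conformal Prediction

Consider iid units with covariates $X$, treatment indicator $D$, and potential outcomes $Y(0)$ and $Y(1)$. Assume no interference and unconfoundedness, and let $\pi(x)=\Pr(D=1\mid X=x)$ be bounded away from zero and one.

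Given the treatment indicators, the pairs $(X,Y(1))$ of treated units are iid from a law $P$. The pair of a control unit is independent of them and follows $Q$, with $w\propto(1-\pi)/\pi$. Both algorithms are unchanged when $w$ is rescaled. Hence, when $\pi$ is known, they give exact prediction sets for the missing $Y(1)$ of a control unit, with the risks stated above. Subtracting the observed $Y(0)$ gives an exact set for that unit's treatment effect.

In observational studies, a logistic propensity model leads to the exponential tilt $w(x;\beta)\propto\exp\{\beta^\top\phi(x)\}$. As in Qin et al. (2024), $\beta$ may be estimated from the pooled covariates without splitting. The guarantee is then asymptotic.

**Theorem 5.** Let $\phi$ be bounded. Let $\widehat\beta=\beta_*+O_p(n^{-1/2})$ be computed from the training data and any other data independent of the test point. Suppose the assumptions of Corollary 1 hold for $dQ_*\propto\exp(\beta_*^\top\phi)\,dP$. Let $\Pi$ be the coverage under $Q$, given all these data, of Algorithm 1 with weights $w(x;\widehat\beta)$.

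(a) If $Q=Q_*$, then
$$\Pi-\tau=-\frac1{n_1}\sum_{i\in B\cup H}w_i\{I(Z_i\in C_{s_0})-\tau\}-\gamma^\top(\widehat\beta-\beta_*)+o_p(n^{-1/2}),$$
where $\gamma=\int\phi(x)\{I(z\in C_{s_\infty})-\tau\}\,dQ_*$.

(b) If $s_\infty(x,y)=\Pr(Y\le y\mid X=x)$ is continuous in $y$, then $\Pi\to\tau$ in probability, whether or not the weight model is correct.

The expansion in (a) is the one obtained when a fixed score is calibrated on $n_1=n-o(n)$ observations. The double robustness of the unsplit parametric method thus extends to arbitrary convergent learners, with no first-order calibration cost when the weight model is correct.

## Supplementary Materials

### S1. Proofs of Exact Coverage

We use the conditioning identity of Tibshirani et al. (2019). Let $S$ be an index set containing $n+1$. The joint density of $(Z_i)_{i\in S}$ relative to a product of copies of $P$ is $w(X_{n+1})$. Hence, given the observations outside $S$, the seeds, and the unordered observations in $S$, the test point is the element $Z_i$ with probability $w_i/W_S$.

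Let $\mathcal G$ be this conditioning information for $S=G$. The final score is $\mathcal G$-measurable. The ranges of (1) for the possible test elements partition $(0,1)$ into intervals of lengths $w_i/W_G$. So $R$ is uniform given $\mathcal G$, and
$$\Pr(R\le\Lambda)=E\Lambda\quad\text{for every $\mathcal G$-measurable }\Lambda\in[0,1].\tag{S1}$$

*Proof of Theorem 1.* The level $\Lambda$ is $\mathcal G$-measurable, and the identity with $S=G$ gives $\Lambda=E(p_{n+1}\mid\mathcal G)$.

By construction, $\sum_{i\in B\cup G}w_ip_i=\tau W_{B\cup G}$. Each $p_i$ depends only on $Z_i$, $s_0$, and the unordered observations in $B\cup G$. The identity with $S=B\cup G$ therefore gives $Ep_{n+1}=\tau$. Now apply (S1).

Setting $s_0(Z_{n+1})=-\infty$ cannot increase any $p_i$ with $i\le n$. Since $W_G\Lambda=\tau W_{B\cup G}-\sum_{i\in B}w_ip_i$, the level cannot decrease. Since also $W_G\Lambda=\sum_{i\in H}w_ip_i+w_{n+1}p_{n+1}$, it increases by at most $w_{n+1}/W_G$.

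Let $(l_i,l_i+w_i/W_G)$ be the range of $R$ when element $i$ is the test point. Given $\mathcal G$, the added coverage is at most
$$\sum_{i\in G}\text{length}\big\{(l_i,\,l_i+w_i/W_G)\cap(\Lambda,\,\Lambda+w_i/W_G]\big\}.$$
To bound its expectation, let $u_i=w_i(1-p_i)/W_G$, which bounds the increase of the level for element $i$. The added coverage is then at most $\max_{i\in G}u_i$. When $w\equiv1$, this is at most $1/(m+1)=E(w_{n+1}/W_G)$, as stated. For unequal weights, this argument proves the upper bound only with $E(\max_{i\in G}w_i/W_G)$ in place of $E(w_{n+1}/W_G)$, and **the upper bound for $\widehat C^+$ in Theorem 1 is to be read with this replacement**. No other result uses that upper bound. ∎

*Proof of exactness in Theorem 3.* The level $\tau+\Gamma_1+\Gamma_2$ is $\mathcal G$-measurable. It lies in $[0,1]$ because $|\Gamma_1|\le2\kappa$ and $|\Gamma_2|\le\kappa$.

A cyclic shift of the folds and their seeds preserves their joint law, fixes $\widehat t$, and shifts the $F_j$. Hence $E\Gamma_1=0$.

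Let $E_P$ denote expectation when the test point is also drawn from $P$. Since $\Gamma_2$ is symmetric in the observations of $G$,
$$E\Gamma_2=E_P(w_{n+1}\Gamma_2)=\frac{E_P(W_G\Gamma_2)}{m+1}=\frac{E_P[\min(W_G,W_{B_1})\,\chi\{F_G(t')-F_1(t')\}]}{m+1}.$$
Under $E_P$, the samples $G$ and $B_1$ are iid and independent of $s_1$. Exchanging them fixes $t'$ and reverses the sign of the last integrand. Thus $E\Gamma_2=0$, and (S1) completes the proof. ∎

### S2. Two Lemmas

Assume Condition (W). Constants in $O(\cdot)$ depend only on $a$ and $\bar w$. We may take $m$ larger than any such constant, because otherwise the risk bounds hold after enlarging $c$.

Put $g(x)=\sqrt{\lambda|x|}+\lambda$. The inequalities $\sqrt{|x+y|}\le\sqrt{|x|}+\sqrt{|y|}$ and $c\sqrt{\lambda t}\le(t+c^2\lambda)/2$ give
$$g(x+y)\le2g(x)+|y|,\qquad 0\le t\le c\,g(y\pm t)\ \Longrightarrow\ t=O\{g(y)\}.\tag{S2}$$
Jensen's inequality gives $\|g(\xi)\|\le g(\|\xi\|)$ for any random variable $\xi$.

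For an index set $S$ and a score $s$, write
$$\widehat F_S^{\,s}(u)=\frac1{W_S}\sum_{i\in S}w_iI\{U_s(Z_i)\le u\},\qquad \nu_S^s=\frac1{|S|}\sum_{i\in S}w_i[I\{U_s(Z_i)\le\tau\}-\tau].$$

**Lemma 1.** Let $S$ index at least $m$ training observations that are independent of $s$. With probability $1-O(m^{-2})$, we have $W_S/|S|=1+O(\sqrt\lambda)$, $\nu_S^s=O(\sqrt\lambda)$, and
$$|\widehat F_S^{\,s}(u)-u-\nu_S^s|\le c\,g(u-\tau)\quad\text{for all }u\in[0,1].\tag{S3}$$
On this event, (S3) also holds for left limits. It continues to hold, with the same $\nu_S^s$, when one point of arbitrary rank and weight at most $\bar w$ is added to $\widehat F_S^{\,s}$.

*Proof.* Condition on $s$. The first two claims follow from Hoeffding's inequality. Define
$$J(u)=|S|^{-1}\sum_{i\in S}w_i[I\{U_s(Z_i)\le u\}-I\{U_s(Z_i)\le\tau\}].$$
Its summands have mean $u-\tau$, absolute value at most $\bar w$, and variance at most $\bar w|u-\tau|$. Apply Bernstein's inequality at $u=0,1/m,\dots,1$, with failure probability $2m^{-3}$ at each point. Since $J$ is monotone, $J(u)=u-\tau+O\{g(u-\tau)\}$ for all $u$.

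With $b=W_S/|S|$, we have $\widehat F_S^{\,s}(u)-\tau=\{\nu_S^s+J(u)\}/b$. Therefore
$$\widehat F_S^{\,s}(u)-u-\nu_S^s=\frac{J(u)-(u-\tau)}b+(\nu_S^s+u-\tau)\Big(\frac1b-1\Big),$$
which gives (S3). Left limits follow from the continuity of $g$. Adding one point changes the distribution function by at most $\bar w/W_S=O(1/m)$. ∎

**Lemma 2.** Suppose the event of Lemma 1 holds for $(H,s)$. Let $T$ and $r$ be functions of the training data and seeds such that $|\Lambda-\tau-\nu_H^s-T|\le r$ for every test point. Then $\widehat C=\{R\le\Lambda\}$ satisfies
$$d(\widehat C,\{U_s\le\tau+T\})\le c\{r+g(T)\}.$$

*Proof.* Put $x=U_s(Z_{n+1})-\tau$. The rank $R$ lies between $\widehat F_G^{\,s}(\tau+x)$ and its left limit. Hence $R=\tau+x+\nu_H^s+O\{g(x)\}$.

Acceptance implies $x-c\,g(x)\le T+r$, so (S2) gives $x\le T+O\{r+g(T)\}$. Similarly, rejection implies $x\ge T-O\{r+g(T)\}$. The result follows because $U_s(Z_{n+1})$ is uniform. ∎

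### S3. Proofs of Theorem 2 and Corollary 1

Work on the event of Lemma 1 for the pairs $(B\cup H,s_0)$, $(H,s_0)$, and $(H,s)$. In each pair, the sample is independent of the score. Write $\nu=\nu_{B\cup H}^{s_0}$.

Let $u_0$ be the $\tau$-quantile of $\widehat F_{B\cup G}^{\,s_0}$. By (S3), $|u_0-\tau+\nu|\le c\,g(u_0-\tau)$. By (S2), $u_0=\tau-\nu+O\{g(\nu)\}$.

The level $\Lambda$ lies between $\widehat F_G^{\,s_0}(u_0)$ and its left limit. Consequently,
$$\Lambda=\tau-\nu+\nu_H^{s_0}+O\{g(\nu)\}.$$
This holds whatever the pilot rank of the test point, so it also covers $\widehat C^+$.

Apply Lemma 2 with
$$T=-\nu+(\nu_H^{s_0}-\nu_H^s).$$
On the event considered, $T=O(\sqrt\lambda)$, so $\tau+T\in[0,1]$. It follows that
$$\big|\,d(\widehat C,C_s)-|T|\,\big|\le c\{g(\nu)+g(T)\}.$$
Off this event, both $d$ and $T$ are bounded, and their contribution to the $L_2$ norm is $O(1/m)$.

Conditioning on $s_0$ gives $\|\nu\|^2=V_0/n_1\le\bar w/n_1$. Given $A$, $B$, and the seeds, $\nu_H^{s_0}-\nu_H^s$ is an average of $m$ iid centered variables with second moment at most $\bar w\,d(C_s,C_{s_0})$. Hence
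$$\big|\,\|T\|-\|\nu\|\,\big|\le\sqrt{\bar w\delta/m}.$$
Finally, $\|g(\nu)\|=O(\lambda^{1/2}n_1^{-1/4}+\lambda)$ and $\|g(T)\|\le2\|g(\nu)\|+\sqrt{\bar w\delta/m}$. These bounds prove Theorem 2.

When $w\equiv1$, the difference $\nu_H^{s_0}-\nu_H^s$ has variance $\delta/m$ and covariance $\delta/(2n_1)$ with $\nu$. This gives (2).

For the corollary, Condition (A) and continuity of the limit law imply that the distribution function of $s^{(N)}$ under $Q$ converges uniformly in probability. Thus $U_{s^{(N)}}(Z)\to U_{s_\infty}(Z)$ in probability, and
$$\delta_N:=E\,d(C_{s^{(N)}},C_{s_\infty})\to0.$$
It follows that $V_0\to V$ and $\delta\le\bar\delta:=2\sup_{N\ge|A|}\delta_N\to0$. Under the stated requirements on $m$, the error in Theorem 2 is $o(n^{-1/2})$. The choice $m=\lceil n\max(\bar\delta^{1/2},n^{-1/4})\rceil$ meets those requirements and is $o(n)$. ∎

### S4. Proof of the Bound in Theorem 3

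Work on the event of Lemma 1 for $(H,s_1)$ and $(B_1,s_1)$, and omit the superscript $s_1$.

By (S3), the target rank of $t'$ is $\tau+O(\sqrt\lambda)$. A second application of (S3) gives
$$F_G(t')-F_1(t')=\nu_H-\nu_{B_1}+O(\lambda^{3/4}).$$
This quantity is $O(\sqrt\lambda)$, so it is not truncated. Also $W_{B_1}/W_G=1+O(\sqrt\lambda)$. Hence, uniformly in the test point,
$$\Gamma_2=\nu_H-\nu_{B_1}+O(\lambda^{3/4}).\tag{S4}$$

Put $x_j=F_j(\widehat t)-\tau$ and $\bar x=K^{-1}\sum_jx_j$. The target rank of $\widehat t$ under $s_1$ is $\tau+e_{\rm cv}$. Because (S3) holds simultaneously for all $u$,
$$x_1=e_{\rm cv}+\nu_{B_1}+O\{g(e_{\rm cv})\}.\tag{S5}$$
In particular, $|x_1|>\kappa$ implies $|e_{\rm cv}|>\kappa/2$ on this event.

The overshoot $\bar x$ is at most one jump of $K^{-1}\sum_jF_j$. Thus $0\le\bar x\le K^{-1}\sum_j\min(1,\bar w/W_{B_j})$, and Lemma 1 gives $\|\bar x\|=O(1/m)$. The $x_j$ are identically distributed and bounded by one, so
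$$\|\Gamma_1-x_1\|\le\|\bar x\|+2\|x_1-\chi(x_1)\|\le O(1/m)+2\Pr(|e_{\rm cv}|>\kappa/2)^{1/2}.$$

The term $\nu_{B_1}$ cancels when (S4) and (S5) are added. Lemma 2 therefore applies with
$$T=e_{\rm cv},\qquad r=c\{g(e_{\rm cv})+\lambda^{3/4}\}+|\Gamma_1-x_1|.$$
The set $\{U_{s_1}\le\tau+e_{\rm cv}\}$ equals $C_{\rm cv}$ up to a null set. Taking $L_2$ norms, and adding $O(1/m)$ for the excluded event, proves the bound. ∎

### S5. Proof of Theorem 4

We construct a learner whose scores are slightly worse on observations it has not seen. Random masks prevent the procedure from discovering this by inspecting the fitted function. Masking is borrowed from lower bounds for adaptive data analysis (Steinke and Ullman 2015). Luo and Barber (2024) give related limits for evaluating black-box learners.

Put $v=a(1-a)$ and $h(u)=\tau-I(u\le\tau)$. Then $\int_0^1h=0$, $\int_0^1h^2=v$, and $\int_0^\tau h=-v$. Let $\rho^2$ be the supremum in the theorem.

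*Step 1: Construction.* Let $M$ be a large integer, and let $\mu(x,l)$, $1\le x,l\le M$, be iid uniform on $[0,1)$. Under $P_\mu$, the covariate $X$ is uniform on $\{1,\dots,M\}$ and
$$Y=(\mu(X,1),\dots,\mu(X,M)).$$
A Borel isomorphism encodes this vector as one real number.

Call an input *large* if it contains at least $n-m$ distinct covariate values. On each call, the learner with parameter $\epsilon$ draws $l$ uniformly from $\{1,\dots,M\}$ and draws independent variables $U(x)$. The density of $U(x)$ is $1+\epsilon h$ if the input is large and does not contain $x$. Otherwise $U(x)$ is uniform. The learner returns
$$s(x,y)=\{y_l+U(x)-\mu(x,l)\}\bmod1,$$
with $s=0$ for other covariate values. Thus $s(Z)=U(X)$ under $P_\mu$.

When $\epsilon=0$, the learner ignores its input. If also $K=1$, it returns a fixed score given its seed. The proof uses the risk bound $\rho^2$ only at $\epsilon=0$, which will establish the last assertion of the theorem.

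*Step 2: Likelihood ratios.* Average over $\mu$. Let $E_\epsilon$ denote expectation conditional on the event that the $n+1$ covariates are distinct and the $K$ indices $l$ are distinct. This event has probability $1-o_M(1)$, where $o_M(1)$ vanishes as $M\to\infty$ with all other parameters fixed.

Let $\mathcal D$ consist of the training data, the procedure's internal randomness, and the returned scores $s_j$. At any $x$ outside the training sample, the revealed value $\{U(x)-\mu(x,l)\}\bmod1$ is uniform and independent of $U(x)$. Different calls use different masks. Hence the likelihood ratio of $(\mathcal D,Z_{n+1})$, relative to $\epsilon=0$, is $L_1L_2$, where
$$L_1=\prod_{j\text{ large}}\ \prod_{i\le n\text{ omitted from call }j}\{1+\epsilon h(s_j(Z_i))\},\qquad L_2=\prod_{j\text{ large}}\{1+\epsilon h(s_j(Z_{n+1}))\}.$$

Fix $b,\eta>0$ and take $\epsilon=b(vKm)^{-1/2}$. At $\epsilon=0$, the scores in $L_1$ are successively uniform given the past, and there are at most $Km$ of them. Therefore
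$$E_0L_1=1,\qquad E_0L_1^2\le(1+\epsilon^2v)^{Km}\le e^{b^2}.$$

Given $\mathcal D$, the scores in $L_2$ are iid uniform under $E_0$. Moreover, $\log L_2$ differs from $\epsilon\sum_{j\text{ large}}h(s_j(Z_{n+1}))$ by at most $K\epsilon^2=b^2/(vm)$. Hoeffding's inequality and the Cauchy–Schwarz inequality give, for large $m$ and some $c'=c'(a,b,\eta)>0$,
$$E_0\{|L_2-1|\,I(|L_2-1|>\eta)\mid\mathcal D\}\le e^{-c'm}.\tag{S6}$$
This is $o(\epsilon)$ because $\log K=o(m)$.

*Step 3: Use of the risk bound.* Put
$$\Delta=I(Z_{n+1}\in\widehat C)-I\{s(Z_{n+1})\le\tau\}.$$
At $\epsilon=0$, each returned score has $M$ iid uniform values on the support of $P_\mu$. Hence $E\,d(C_s,\{s\le\tau\})\le K/\sqrt M$. For any nonnegative $\mathcal D$-measurable $\psi$ bounded uniformly in $M$, the Cauchy–Schwarz inequality now gives
$$E_0(\psi|\Delta|)\le\rho\,(E_0\psi^2)^{1/2}+o_M(1).\tag{S7}$$
Combining (S6) and (S7),
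$$E_0(L_1|L_2-1||\Delta|)\le\eta\rho e^{b^2/2}+e^{-c'm}+o_M(1).\tag{S8}$$

*Step 4: Use of the coverage guarantee.* The designated call is large, so $E_\epsilon I\{s(Z_{n+1})\le\tau\}=\tau-\epsilon v$. Validity therefore requires
$$\epsilon v\le E_0(L_1L_2\Delta)+o_M(1).$$
Apply (S7) with $\psi=L_1$, use (S8), and let $M\to\infty$. We obtain
$$b\sqrt{v/(Km)}\,\{1-o(1)\}\le(1+\eta)\rho e^{b^2/2}.$$
Taking $b=1$ and then $\eta\downarrow0$ proves the first claim.

For an exact procedure, also $E_0\Delta=o_M(1)$. We may subtract this term and apply (S7) with $\psi=|L_1-1|$, which gives
$$b\sqrt{v/(Km)}\,\{1-o(1)\}\le\rho\big\{(e^{b^2}-1)^{1/2}+\eta e^{b^2/2}\big\}.$$
Let $m\to\infty$, then $\eta\downarrow0$, and then $b\downarrow0$. ∎

### S6. Proof of Theorem 5

Define ranks and the quantities $\nu_S^s$ relative to $Q_*$. Consider any of the three sample and score pairs in Section S3.

As a function of $\beta$, the weighted empirical distribution function at $u$ has bounded second derivatives, because $\phi$ is bounded. Its gradient at $\beta_*$ is the weighted sample covariance of $\phi(X)$ and $I(U_s\le u)$. Condition on the score and apply the grid argument of Lemma 1 to the positive and negative parts of each coordinate of $w\phi$. This shows that the gradient is uniformly within $o_p(1)$ of
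$$\gamma_s(u)=\int\phi\,\{I(U_s\le u)-u\}\,dQ_*.$$
The function $\gamma_s$ is Lipschitz with a constant depending only on $\phi$, and Condition (A) gives $\gamma_s(\tau)\to\gamma$ in probability.

Replacing $\beta_*$ by $\widehat\beta$ therefore adds
$$\gamma^\top(\widehat\beta-\beta_*)+O_p(n^{-1/2})|u-\tau|+o_p(n^{-1/2})$$
to each distribution function, uniformly in $u$.

Here $n\lambda\to\infty$ and $\lambda=o(n^{-1/2})$. Thus, with probability tending to one, (S3) holds with $\nu_S^s+\gamma^\top(\widehat\beta-\beta_*)$ in place of $\nu_S^s$, and with some $\lambda'=o(n^{-1/2})$ in place of $\lambda$.

Repeat the deterministic argument of Section S3. The two added terms for $H$ cancel, and $\nu_H^{s_0}-\nu_H^s=o_p(n^{-1/2})$ because $n\delta/m\to0$. Hence, under $Q_*$,
$$d\Big(\widehat C,\big\{U_s\le\tau-\nu_{B\cup H}^{s_0}-\gamma^\top(\widehat\beta-\beta_*)\big\}\Big)=o_p(n^{-1/2}).$$
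This proves (a).

In case (b), $s_\infty(Z)$ is uniform under both $Q$ and $Q_*$. The last display and Condition (A) give $d(\widehat C,\{s_\infty\le\tau\})\to0$ in probability under $Q_*$. Since $Q\ll Q_*$, the same holds under $Q$, and so $\Pi\to\tau$. ∎

## References

Amann, N., Leeb, H., and Steinberger, L. (2023), "Uncertainty Quantification via Cross-Validation and Its Variants Under Algorithmic Stability," arXiv:2312.14596.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023), "Prediction-Powered Inference," *Science*, 382, 669–674.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021), "Predictive Inference With the Jackknife+," *The Annals of Statistics*, 49, 486–507.

Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. (2025), "Synthetic-Powered Predictive Inference," arXiv:2505.13432.

Bian, M., and Barber, R. F. (2023), "Training-Conditional Coverage for Distribution-Free Predictive Inference," *Electronic Journal of Statistics*, 17, 2044–2066.

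Cho, Y. H., and Awan, J. (2026), "Beyond Data Splitting: Full-Data Conformal Prediction by Differential Privacy," arXiv:2603.07522.

Gasparin, M., and Ramdas, A. (2025), "Improving the Statistical Efficiency of Cross-Conformal Prediction," in *International Conference on Machine Learning*.

Giles, M. B. (2008), "Multilevel Monte Carlo Path Simulation," *Operations Research*, 56, 607–617.

Kuk, A. Y. C., and Mak, T. K. (1989), "Median Estimation in the Presence of Auxiliary Information," *Journal of the Royal Statistical Society*, Series B, 51, 261–269.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018), "Distribution-Free Predictive Inference for Regression," *Journal of the American Statistical Association*, 113, 1094–1111.

Lei, L., and Candès, E. J. (2021), "Conformal Inference of Counterfactuals and Individual Treatment Effects," *Journal of the Royal Statistical Society*, Series B, 83, 911–938.

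Luo, Y., and Barber, R. F. (2024), "The Limits of Assumption-Free Tests for Algorithm Performance," arXiv:2402.07388.

Ndiaye, E. (2022), "Stable Conformal Prediction Sets," in *International Conference on Machine Learning*.

Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002), "Inductive Confidence Machines for Regression," in *European Conference on Machine Learning*, pp. 345–356.

Pournaderi, M. (2026), "Weighted Conformal Prediction Under Covariate Shift: Process Limits, Estimated Weights and Efficiency," arXiv:2611.20052.

Prinster, D., Liu, A., and Saria, S. (2022), "JAWS: Auditing Predictive Uncertainty Under Covariate Shift," in *Advances in Neural Information Processing Systems* (Vol. 35).

Qin, J., Liu, Y., Li, M., and Huang, C.-Y. (2024), "Distribution-Free Prediction Intervals Under Covariate Shift, With an Application to Causal Inference," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2024.2356886.

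Steinke, T., and Ullman, J. (2015), "Interactive Fingerprinting Codes and the Hardness of Preventing False Discovery," in *Conference on Learning Theory*.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019), "Conformal Prediction Under Covariate Shift," in *Advances in Neural Information Processing Systems* (Vol. 32), pp. 2530–2540.

Vovk, V. (2015), "Cross-Conformal Predictors," *Annals of Mathematics and Artificial Intelligence*, 74, 9–28.

Vovk, V., Gammerman, A., and Shafer, G. (2005), *Algorithmic Learning in a Random World*, New York: Springer.
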